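# The exact price of goal reaching without a basis policy in finite Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that holds a goal reaching basis policy can guarantee that its episodes reach the goal. We determine how much is lost without such a policy. Agents are compared by the exponential rate at which the probability of not having reached the goal decays.

For Markov decision processes with $n$ non-goal states and $m$ actions, put $R=n(m-1)+1$. One deterministic agent, knowing only $n$ and $m$, attains the fraction $1/R$ of the optimal rate in every such process. No agent guarantees a larger fraction. Given a stationary basis policy, an agent can guarantee $c_0$ times the basis rate plus $c_*$ times the optimal rate if and only if $c_0+Rc_*\le1$.

The guarantees come from a finite-time bound for a weighted vote among candidate policies, which neither estimates a model nor plans. This bound holds even in adversarial environments with finitely many actions and bounded costs, provided that one candidate has a Lyapunov critic that is constant on the cells of a known finite partition. Voting over all deterministic stationary policies takes exponential computation. An inexpensive Q-learning variant attains the fraction $1/(nm)$.

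## 1 Background and problem statement

The main object of this work is a finite Markov decision process (MDP)
$$(\mathbb S,\mathbb G,\mathbb A,p),$$
where:

1. $\mathbb S$ is the *state space*;
2. $\mathbb G\subset\mathbb S$ is the *goal*, whose complement is $\{1,\dots,n\}$, $n\ge1$;
3. $\mathbb A=\{1,\dots,m\}$, $m\ge2$, is the *action space*;
4. $p(\bullet\mid s,a)$ is the *transition law*, which is unknown.

An agent is a possibly randomized rule that selects actions from the observed history. An episode starts outside the goal and ends at time $\tau:=\inf\{t:S_t\in\mathbb G\}$. There are no resets within an episode and no simulator.

Osinenko et al. (2024) equip a learning agent with a basis policy $\pi_0$ that reaches the goal with probability at least $1-\eta$, and show that the agent inherits this property. They argue that a guarantee in each episode requires some insight into the environment, and offer $\pi_0$ as a minimal form of it. We ask how much this insight is worth.

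In a finite MDP the question is one of speed. If the goal is reachable from every state, uniformly random actions reach it almost surely, but may take time exponential in $n$ (Whitehead, 1991). Define the *goal reaching rate* of an agent $\pi$ and the optimal rate by
$$\Lambda(\pi,p):=\liminf_{t\to\infty}-\frac1t\ln\max_s\mathbb P^\pi_s[\tau>t],\qquad \Lambda^*(p):=\sup_\pi\Lambda(\pi,p).$$
The supremum includes agents that know $p$, and rates take values in $[0,\infty]$. An agent with rate $\Lambda\in(0,\infty)$ reaches the goal with probability $1-\eta$ within $(1+o(1))\ln(1/\eta)/\Lambda$ steps as $\eta\to0$.

The problem is to find the largest fraction of $\Lambda^*(p)$ that a single agent can guarantee for all $p$, with or without a basis policy.

### 1.1 Contribution

The answer is governed by the number
$$R:=n(m-1)+1.$$

- **Exact price.** Over all MDPs of the given size, the best fraction is $1/R$. Theorem 3 also gives the exact trade-off between the rate of a stationary basis policy and the optimal rate.
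- **Finite time.** Given a lower bound $\lambda$ on $\Lambda^*(p)$, an agent reaches the goal with probability $1-\eta$ in nearly $R\ln(1/\eta)/\lambda$ steps, plus a term that is polynomial in $n,m,1/\lambda$ and independent of $\eta$. For small $\lambda$, the constant $R$ cannot be improved (Theorem 2).
- **General environments.** The same factor $R$ suffices for non-Markov or adversarial dynamics with $m$ actions and bounded costs. One of $N$ candidate policies must have a Lyapunov critic that is constant on each of $n$ known cells. The agent knows neither the candidate nor the critic, and $N$ enters only through an additive term proportional to $\ln N$ (Theorem 1).

## 2 Related work

The design of Osinenko et al. (2024) was developed further by Bolychev et al. (2026) and Malaniya et al. (2026). These works assume that a goal reaching policy is supplied. Li et al. (2023) switch among candidate controllers, some of which may be destabilizing, with bounds that depend on the number of destabilizing candidates.

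For deterministic environments, Koenig and Simmons (1996) proved polynomial bounds on the first reaching time of Q-learning. For stochastic ones, such bounds follow from regret bounds for stochastic shortest paths (Tarbouriech et al., 2020; Rosenberg et al., 2020; Tarbouriech et al., 2021). Let $D$ be a known bound on the optimal expected reaching time from every state. Applied to one episode, the last of these works gives
$$O\big(Dn^2m\ln^2(Dnm/\eta)\big)$$
steps. Corollary 1 below gives $O\big(Dnm(n\ln m+\ln(1/\eta))\big)$, at a higher computational cost. Theorem 2 then sharpens the coefficient of $\ln(1/\eta)$ to nearly $R/\Lambda^*$, where $1/\Lambda^*\le D$.

Chen et al. (2023) study the sample complexity of identifying a near-optimal goal reaching policy. Hu et al. (2026) study large deviations of the error probability in policy identification. To our knowledge, the optimal rate of the reaching time itself has not been determined before.

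Several ingredients are borrowed:

- The weight update is that of weighted majority (Littlestone and Warmuth, 1994), and our mixing step resembles fixed share (Herbster and Warmuth, 1998).
- Logarithmic dependence on the number of candidates is familiar from bandits with expert advice (Auer et al., 2002).
- Assembling a run of one policy from the matching transitions of another is the idea of replay evaluation (Mandel et al., 2016).
- The scale $nm$ is that of coverability in finite MDPs (Xie et al., 2023).
- The variant in Appendix B.2 is a form of delayed Q-learning (Strehl et al., 2006).

The new ingredient is the conservation law (3) below. It allows all candidates to be replayed along one trajectory, without resets or mixing assumptions.

## 3 Suggested approach

In this section the state space is arbitrary. The complement of the goal is partitioned into $n$ known *cells*, and $X_t$ denotes the cell of $S_t$. At step $t$, each of $N$ *candidate policies* advises an action $a^i_t\in\mathbb A$. The advice may depend on the full state and on the past.

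The agent takes an action $A_t$, then observes the next state and a cost $C_t\in[0,1]$, that is, a negated reward. The law of this outcome may depend on the action, the whole past and hidden variables. Write $\mathbb E_t[\bullet\mid a]$ for the expectation over the outcome when action $a$ is taken. Put
$$J_t:=\sum_{k<t}C_k,\qquad J:=\sup_{t<\tau}J_t.$$
Thus $J$ is the cost paid before the step that enters the goal. With unit costs, $J\ge t$ means $\tau>t$.

**Definition 1.** Let $\lambda>0$ and $B\ge0$. Candidate $i$ has a *$(\lambda,B)$-critic* if there is a function $U:\{1,\dots,n\}\to[1,e^B]$, extended by zero on the goal, such that after every history with $t<\tau$,
$$\mathbb E_t\big[e^{\lambda C_t}U(X_{t+1})\mid a^i_t\big]\le U(X_t).\tag{1}$$

This is a Lyapunov decrease condition. If the agent knew which candidate satisfies it, following that candidate would give $\mathbb P[J\ge x]\le e^{B-\lambda x}$.

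To motivate the algorithm, give each candidate a passenger who waits in some cell. When the agent leaves that cell by the advised action, the passenger may ride along. Each passenger therefore makes only moves that its candidate advises. The passenger of a good candidate cannot travel long without reaching the goal, and it can arrive only together with the agent.

The difficulty is that the agent may not know how to return to a waiting passenger. We avoid this by treating passengers as a divisible mass. Keep $m-1$ units waiting in every cell and one unit travelling, which makes $R$ units in all. Wherever the agent arrives, $m$ units are present, so some action is wanted by at least one unit. The agent takes that action, carries exactly one unit, and again leaves $m-1$ behind. Multiplicative weights then share the rides among the candidates.

Below, $w_i$ is the weight of candidate $i$, the probability vector $b_i$ is the position of its passenger, and $e_x$ is the unit vector of cell $x$.

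---

**Algorithm 1.** Goal reaching by a weighted vote.

1. **Setup:** cells, $N$ candidates, step size $h\in(0,1)$.
2. **Initialize:** $w_i\gets1/N$ and $b_i\gets\big((m-1)\mathbf 1+e_{X_0}\big)/R$ for all $i$.
3. **For** $t=0,1,\dots$:
   - (a) Count the votes $v(a):=\sum_{i:\,a^i_t=a}w_ib_i(X_t)$ and take an action $A_t$ with the most votes.
   - (b) Set $\alpha_i:=\mathbb 1\{a^i_t=A_t\}\,b_i(X_t)\big/\big(R\,v(A_t)\big)$.
   - (c) Observe the next state and $C_t$. Stop if the goal is reached.
   - (d) Move the passengers: $\tilde b_i:=b_i+\alpha_i(e_{X_{t+1}}-e_{X_t})$.
   - (e) With $\delta:=hC_t/R$ and $\zeta:=R\sum_jw_j\alpha_j\tilde b_j$, update
   $$w_i\gets w_i\,\frac{1-hC_t\alpha_i}{1-\delta},\qquad b_i\gets(1-\delta)\tilde b_i+\delta\zeta.$$

---

The main goal reaching result is the following.

**Theorem 1.** *Suppose that some candidate has a $(\lambda,B)$-critic. Then, from every initial state and for every $x\ge0$, Algorithm 1 satisfies*
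$$\mathbb P[J\ge x]\le\exp\Big(B+\frac{\lambda\ln N}{h}-\frac{\lambda-h(\lambda+B)}{R}\,x\Big).\tag{2}$$

A critic of the usual additive kind also suffices.

**Corollary 1.** *Let $D\ge1$ and let $V:\{1,\dots,n\}\to[0,D]$ be extended by zero on the goal. Suppose that some candidate $i$ satisfies*
$$\mathbb E_t[C_t+V(X_{t+1})\mid a^i_t]\le V(X_t)$$
*after every history with $t<\tau$. Run Algorithm 1 with $h=1/(8D)$. Then, for every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$J\le RD\big(16\ln N+6\ln(2/\eta)\big).$$

**Remark 1.** The critic appears only in the analysis. Nothing is assumed about actions that the good candidate does not advise. They may send the agent to any cell.

**Remark 2.** With unit costs, Algorithm 1 uses the goal only to stop. If the cells partition the whole state space and the algorithm is left running, the same agent satisfies (2) for every goal for which some candidate has a $(\lambda,B)$-critic.

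**Remark 3.** Stochastic candidate policies are covered, with the same bounds, in Appendix B.1.

## 4 The price in finite MDPs

We return to the setting of Section 1. Costs are equal to one, the cells are the non-goal states, and the candidates are all $N=m^n$ deterministic stationary policies.

**Theorem 2.** *Let $\varepsilon\in(0,1/2)$.*

*(a) For $\lambda>0$, put $K:=n\big(1+\ln(1/\varepsilon)/\lambda\big)$ and run Algorithm 1 with $h=\varepsilon/K$. In every MDP with $\Lambda^*(p)\ge\lambda$, and for every $\eta\in(0,1)$, it holds that $\mathbb P[\tau>t]\le\eta$ for all integers*
$$t\ge\frac{R}{1-2\varepsilon}\left(\frac{\ln(1/\eta)}{\lambda}+K\Big(1+\frac{n\ln m}{\varepsilon}\Big)\right).$$

*(b) For every sufficiently small $\lambda>0$, depending on $n,m,\varepsilon$, there are $R$ MDPs with $\Lambda^*\ge\lambda$ and the following property. If an agent has $\mathbb P[\tau>t]\le\eta$ in all of them from a common initial state, then*
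$$t\ge(1-\varepsilon)\,R\,\frac{\ln(1/\eta)}{\lambda}.$$

In terms of rates, neither tuning nor slack is needed. We use the convention $0\cdot\infty=0$.

**Theorem 3.** *Fix $n$, $m$, a stationary and possibly randomized policy $\pi_0$, and numbers $c_0,c_*\ge0$. There is an agent $\pi$ such that*
$$\Lambda(\pi,p)\ge c_0\,\Lambda(\pi_0,p)+c_*\,\Lambda^*(p)\quad\text{for every }p$$
*if and only if*
$$c_0+R\,c_*\le1.$$
*For $c_0=0$ and $c_*=1/R$, the agent can be taken deterministic and dependent only on $n$ and $m$.*

**Remark 4.** An optimal basis policy is thus worth a factor of exactly $R$ in the worst case. For a given basis policy, every unit of the coefficient $c_*$ costs $R$ units of $c_0$. In particular, $c_0=1$ forces $c_*=0$.

### 4.1 Limitations

The constant $R$ is a worst case over MDPs of a given size. It is exact for the rate, that is, at high confidence. The additive term in Theorem 2(a) is not claimed to be optimal, and the best ratio of expected reaching times is not determined.

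Algorithm 1 uses $O(Nn+m)$ operations per step, which is exponential in $n$ when all deterministic stationary policies are candidates. The variant in Appendix B.2 uses $O(m)$ operations per step and attains the fraction $1/(nm)$, which exceeds half of the optimal fraction.

On continuous state spaces, the existence of a critic that is constant on cells is a real restriction. If costs may approach zero, Theorem 1 bounds the cost but need not force arrival at the goal.

## 5 Conclusion

In a finite MDP, an agent needs no prior insight to reach the goal at a fixed fraction of the best possible rate. The largest such fraction is $1/(n(m-1)+1)$, and a weighted vote attains it without a model or a planner. When a stationary basis policy is available, sharing time between it and the vote gives the best linear guarantee in terms of the two rates.

# Technical appendix

## A Formal analysis of the approach

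### A.1 Recalls and definitions

We write $w_{i,t}$ and $b_{i,t}$ for the variables of Algorithm 1 at the start of step $t$. The quantities computed during that step are $\alpha_{i,t}$, $\tilde b_{i,t}$, $\delta_t$ and $\zeta_t$. The $\sigma$-field $\mathcal F_t$ contains everything that precedes the choice of $A_t$, including the current advice.

We use Ville's inequality: a non-negative supermartingale with $L_0=1$ satisfies $\mathbb P[\sup_tL_t\ge y]\le1/y$ for all $y>0$.

For a stationary policy $\sigma$ in a finite MDP, $P_\sigma$ denotes its transition matrix restricted to the non-goal states, and $\rho$ denotes the spectral radius. Since $\max_s\mathbb P^\sigma_s[\tau>t]=\|P_\sigma^t\|_\infty$, Gelfand's formula gives $\Lambda(\sigma,p)=-\ln\rho(P_\sigma)$.

### A.2 Proof of main theorem

The first lemma holds along every trajectory.

**Lemma 1.** *For every $t<\tau$, the vectors $w_t$ and $b_{i,t}$ are probability vectors, and*
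$$\sum_iw_{i,t}b_{i,t}=\frac{(m-1)\mathbf 1+e_{X_t}}{R},\tag{3}$$
$$0\le\alpha_{i,t}\le b_{i,t}(X_t),\qquad\sum_iw_{i,t}\alpha_{i,t}=\frac1R.\tag{4}$$
*Moreover, for every candidate $i$ and every $u:\{1,\dots,n\}\to[0,B]$,*
$$\sum_{k<t}\alpha_{i,k}C_k\ge(1-h)\frac{J_t}{R}-\frac{\ln N}{h},\tag{5}$$
$$\sum_{k<t}\alpha_{i,k}\big(u(X_{k+1})-u(X_k)\big)\ge-B\Big(1+\frac{hJ_t}{R}\Big).\tag{6}$$

**Proof.** The initial vectors are probability vectors and satisfy (3). Suppose this holds at step $t$, and drop the time index.

By (3), the votes sum to $m/R$. Hence $v(A_t)\ge1/R$, and (4) follows from line (b).

Suppose the episode continues. By (4), each $\tilde b_i$ is a probability vector, and so is $\zeta$. Also,
$$\sum_iw_i\tilde b_i=\sum_iw_ib_i+\frac{e_{X_{t+1}}-e_{X_t}}R=\frac{(m-1)\mathbf 1+e_{X_{t+1}}}{R}.$$
The new weights $w_i'$ are positive and sum to one by (4). The new positions $b_i'$ are mixtures of probability vectors. Finally,
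$$\sum_iw_i'b_i'=\sum_iw_i(1-hC_t\alpha_i)\tilde b_i+\delta\zeta=\sum_iw_i\tilde b_i.$$
This proves (3) at step $t+1$ and completes the induction.

To prove (5), denote its left side by $M\ge0$. We have $1-hy\ge(1-h)^y$ for $y\in[0,1]$, and $1-\delta\le e^{-\delta}$. Therefore
$$1\ge w_{i,t}=\frac1N\prod_{k<t}\frac{1-hC_k\alpha_{i,k}}{1-\delta_k}\ge\frac1N(1-h)^Me^{hJ_t/R}.$$
Since $-\ln(1-h)\le h/(1-h)$, we obtain $M\ge(1-h)\big(J_t/R-(\ln N)/h\big)$, which implies (5).

To prove (6), note that its $k$th term equals $\langle\tilde b_{i,k}-b_{i,k},u\rangle$. The sum is therefore
$$\langle b_{i,t}-b_{i,0},u\rangle-\sum_{k<t}\delta_k\langle\zeta_k-\tilde b_{i,k},u\rangle.$$
Each inner product lies in $[-B,B]$, and $\sum_{k<t}\delta_k=hJ_t/R$. ∎

**Proof of Theorem 1.** Put $c:=(\lambda-h(\lambda+B))/R$. If $c\le0$, the claim is trivial, so assume $c>0$. Let candidate $i$ have the critic $U$, and put $u:=\ln U$ on the cells. Define
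$$Z_k:=e^{\lambda C_k}\frac{U(X_{k+1})}{U(X_k)}\quad(k<\tau),\qquad L_t:=\prod_{k<\min\{t,\tau\}}\big(1-\alpha_{i,k}+\alpha_{i,k}Z_k\big).$$
The share $\alpha_{i,k}$ is $\mathcal F_k$-measurable, lies in $[0,1]$, and vanishes unless $A_k=a^i_k$. By (1), $L_t$ is a non-negative supermartingale with $L_0=1$.

For $t<\tau$, concavity of the logarithm, followed by (5) and (6), gives
$$\ln L_t\ge\sum_{k<t}\alpha_{i,k}\big(\lambda C_k+u(X_{k+1})-u(X_k)\big)\ge cJ_t-B-\frac{\lambda\ln N}{h}.$$
On the event $J\ge x$, it follows that $\sup_t\ln L_t\ge cx-B-\lambda(\ln N)/h$. Ville's inequality yields (2). ∎

**Proof of Corollary 1.** Put $U:=1+V/D$ on the cells and $\lambda:=\ln(1+1/(2D))$. Then $\lambda\ge1/(3D)$. By convexity, $e^{\lambda C}\le1+C/(2D)$ for $C\in[0,1]$. Since $U\le2$,
$$e^{\lambda C_t}U(X_{t+1})\le1+\frac{V(X_{t+1})+C_t}{D},$$
and this also holds when the step enters the goal. So $U$ is a $(\lambda,\ln2)$-critic.

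For $h=1/(8D)$ we have $h(\lambda+\ln2)\le\lambda(1+3\ln2)/8\le\lambda/2$. Hence (2) gives
$$\mathbb P[J\ge x]\le2\exp\Big(\lambda\Big(8D\ln N-\frac{x}{2R}\Big)\Big).$$
At the stated value of $x$, the right side is $2\exp(-3D\lambda\ln(2/\eta))\le\eta$. ∎

### A.3 On critics in finite MDPs

The next lemma shows that a critic with a controlled range exists at nearly the optimal rate. Its proof uses two classical tools: multiplicative dynamic programming (Howard and Matheson, 1972) and the loop-erasure decomposition of paths (see Wilson, 1996).

**Lemma 2.** *Consider a finite MDP with unit costs. Let $\lambda$ be finite with $0<\lambda\le\Lambda^*(p)$, and let $\varepsilon\in(0,1)$. Then some deterministic stationary policy has a $(\lambda',B)$-critic with*
$$\lambda'=(1-\varepsilon)\lambda,\qquad B=(n-1)\lambda'+n\ln(1/\varepsilon).$$

**Proof.** Let $0<x<\lambda$. Some agent has a rate above $x$, and so satisfies $\max_s\mathbb E_s[e^{x\tau}]<\infty$. The minimal values $W_k(s)$ of $\mathbb E_s[e^{x\min\{\tau,k\}}]$ over all agents obey $W_0=1$ and
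$$W_{k+1}(s)=e^x\min_a\Big(p(\mathbb G\mid s,a)+\sum_{s'=1}^np(s'\mid s,a)W_k(s')\Big).$$
They increase to a finite fixed point $W\ge1$. A deterministic policy $\sigma$ attaining the minimum for $W$ satisfies $e^xP_\sigma W\le W$, so $\rho(P_\sigma)\le e^{-x}$. There are finitely many such policies. Letting $x\uparrow\lambda$, we find one with $\rho(P_\sigma)\le e^{-\lambda}$, and fix it.

Split a path from $s_1=s$ to the goal at its last visit to $s_1$. Call the next state $s_2$, split at the last visit to $s_2$, and continue. This uniquely decomposes the path into a sequence of distinct states $s_1,\dots,s_k$, where $k\le n$, with loops at each $s_j$ that avoid $s_1,\dots,s_{j-1}$.

Let $f_j(x)$ be the sum of $e^{x\cdot\text{length}}$ times probability over first-return loops of this kind at $s_j$. For $0\le x<\lambda$,
$$\sum_{l\ge0}f_j(x)^l\le\sum_{t\ge0}e^{xt}P_\sigma^t(s_j,s_j)<\infty.$$
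Thus $f_j(x)<1$, and $f_j(\lambda)\le1$ by monotone convergence. With $s_{k+1}:=\mathbb G$, the decomposition gives, for $0\le x<\lambda$,
$$\mathbb E^\sigma_s[e^{x\tau}]=\sum_{k}\sum_{s_1,\dots,s_k}\ \prod_{j=1}^k\frac{e^x\,p(s_{j+1}\mid s_j,\sigma(s_j))}{1-f_j(x)}.$$
At $x=0$ this sum equals one. Convexity of $f_j$ gives $1-f_j(\lambda')\ge\varepsilon(1-f_j(0))$. Comparing term by term,
$$e^{\lambda'}\le\mathbb E^\sigma_s[e^{\lambda'\tau}]\le(e^{\lambda'}/\varepsilon)^n.$$
So $U(s):=e^{-\lambda'}\mathbb E^\sigma_s[e^{\lambda'\tau}]$ takes values in $[1,e^B]$. Conditioning on the first step gives $e^{\lambda'}P_\sigma U\le U$, which is (1). ∎

**Proof of Theorem 2(a).** The critic of Lemma 2 has $\lambda'+B\le\lambda K$. Hence $h(\lambda'+B)\le\varepsilon\lambda$. With $\ln N=n\ln m$, Theorem 1 gives
$$\mathbb P[\tau>t]\le\exp\Big(\lambda K\Big(1+\frac{n\ln m}{\varepsilon}\Big)-\frac{(1-2\varepsilon)\lambda t}{R}\Big).$$
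This is at most $\eta$ for the stated $t$. ∎

**Proof of Theorem 3, sufficiency.** Let $c_0+Rc_*\le1$. Divide time into epochs, where epoch $j\ge1$ has $j$ steps. For the first $\lfloor Rc_*j\rfloor$ steps, run a fresh copy of Algorithm 1 with $h=(j+1)^{-1/2}$. For the remaining steps, of which there are at least $c_0j$, follow $\pi_0$.

Fix $p$. Take $0<\lambda<\Lambda^*(p)$, or $\lambda=0$ if $\Lambda^*(p)=0$. Choose $\lambda_0$ in the same way for $\Lambda(\pi_0,p)$.

If $\lambda>0$, Lemma 2 provides a $(\lambda,B)$-critic for some finite $B$. By Theorem 1, the first part of epoch $j$ fails to reach the goal with probability at most $\exp(-c_*\lambda j+O(\sqrt j))$. For $\lambda=0$ this bound is trivial. The second part fails with probability at most $\exp(-c_0\lambda_0j+O(1))$. Both bounds are uniform in the starting state, so they multiply.

By time $t$, the completed epochs number $O(\sqrt t)$ and cover $t-O(\sqrt t)$ steps. Therefore
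$$\max_s\mathbb P_s[\tau>t]\le\exp\big(-(c_0\lambda_0+c_*\lambda)t+O(t^{3/4})\big).$$
The agent does not depend on $\lambda$ or $\lambda_0$, so we may let them increase to the respective rates. For $c_0=0$ and $c_*=1/R$, the agent is deterministic and never uses $\pi_0$. ∎

The lower bounds in Theorems 2 and 3 are proved in Appendix C.

## B Variants of the approach

### B.1 Stochastic candidates

Suppose that at step $t$ candidate $i$ advises a distribution $\xi_i$ on $\mathbb A$.

**Proposition 1.** *Lines (a) and (b) of Algorithm 1 can be replaced by a randomized rule for which Theorem 1 and Corollary 1 hold, with their decrease conditions averaged over $a\sim\xi_i$.*

**Proof.** Put $y_i:=Rw_ib_i(X_t)$, so that $\sum_iy_i=m$ by (3). For a distribution $\sigma$ on $\mathbb A$, define the continuous maps
$$g_i(\sigma):=\min_{a:\,\xi_i(a)>0}\frac{\sigma(a)}{\xi_i(a)}\in[0,1],\qquad T\sigma:=\sum_iy_ig_i(\sigma)\xi_i.$$
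Assign each candidate to an action that attains its minimum. Some action $a$ receives a total $y$-mass of at least one, and then $T\sigma(a)\ge\sigma(a)$.

For $\varepsilon>0$, apply Brouwer's theorem to the normalization of $T\sigma+\varepsilon\mathbf 1$. This gives a strictly positive $\sigma$ with $T\sigma+\varepsilon\mathbf 1=c\sigma$. The preceding observation yields $c\ge1$, and summing the coordinates yields $c\le m+m\varepsilon$. A subsequential limit as $\varepsilon\to0$ satisfies $T\sigma=c\sigma$ with $1\le c\le m$. The set of such pairs $(\sigma,c)$ is compact, and we choose its lexicographically smallest element.

Draw $A_t\sim\sigma$ and set
$$\alpha_i:=b_i(X_t)\frac{g_i(\sigma)\xi_i(A_t)}{c\,\sigma(A_t)}.$$
Since $g_i(\sigma)\xi_i\le\sigma$ and $T\sigma=c\sigma$, property (4) holds. This is all that Lemma 1 uses from lines (a) and (b). For the good candidate,
$$\mathbb E[\alpha_i(Z_t-1)\mid\mathcal F_t]=\frac{b_i(X_t)g_i(\sigma)}{c}\sum_a\xi_i(a)\,\mathbb E_t[Z_t-1\mid a]\le0.$$
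So $L_t$ is again a supermartingale, and the remaining arguments are unchanged. ∎

### B.2 A state-action-valued critic

The following variant applies to finite MDPs with unit costs.

---

**Algorithm 2.** Goal reaching by batched Q-learning.

1. **Setup:** an integer batch size $\ell\ge1$.
2. **Initialize:** $Q\gets0$, with an empty buffer for each state-action pair. Write $V(s):=\min_aQ(s,a)$.
3. **For** $t=0,1,\dots$:
   - (a) Take $A_t\in\arg\min_aQ(S_t,a)$. Stop if the goal is reached.
   - (b) Append $1+V(S_{t+1})$ to the buffer of $(S_t,A_t)$.
   - (c) If this buffer has $\ell$ entries, replace $Q(S_t,A_t)$ by the larger of its current value and their mean, and empty the buffer.

---

**Theorem 4.** *If some deterministic stationary policy has a $(\lambda,B)$-critic, then Algorithm 2 satisfies*
$$\mathbb P[\tau>t]\le2^{\,n+t/\ell}\exp\Big(\ell(\lambda+B)-\frac{\lambda t}{n(m+1/\ell)}\Big).$$
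*If it is restarted in epochs of lengths $j=1,2,\dots$ with $\ell=\lceil\sqrt j\,\rceil$, its rate is at least $\Lambda^*(p)/(nm)$ for every $p$.*

**Proof.** Let $Q_k$ and $V_k$ be the values at the start of step $k$. They are non-decreasing in $k$. Fix $t$, consider the event $\tau>t$, and put $H:=\max_sV_t(s)$. All buffer entries and $Q$-values so far are at most $1+H$.

We first show that $H$ grows linearly. Put $d_k:=1+V_k(S_{k+1})-V_k(S_k)$. The value $V_k(S_k)=Q_k(S_k,A_k)$ is constant within a batch. The completed batches of a pair $(s,a)$ therefore contribute at most $\ell Q_t(s,a)$ to $\sum_{k<t}d_k$. Its incomplete batch contributes at most $\ell(1+H-Q_t(s,a))$. So $\sum_{k<t}d_k\le\ell nm(1+H)$. On the other hand,
$$\sum_{k<t}d_k=t+V_t(S_t)-\sum_{k<t}\big(V_{k+1}-V_k\big)(S_{k+1})\ge t-nH.$$
It follows that
$$H\ge\frac{t}{n(\ell m+1)}-1.\tag{7}$$

Next, let the policy $\sigma$ have the critic $U$, and put $u:=\ln U$, with $u=-\infty$ on the goal. For each batch of a pair $(s,\sigma(s))$, let $Y$ be the sum of $\lambda+u(S_{k+1})-u(s)$ over its steps so far. Define
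$$\Delta_k:=\max_s\big(\lambda Q_k(s,\sigma(s))-u(s)\big).$$
This sequence is non-decreasing, $\Delta_0\le0$, and $\lambda V_k\le u+\Delta_k$ on the non-goal states. If such a batch is completed at step $k$, its mean entry $\bar q$ thus satisfies
$$\lambda\bar q-u(s)\le\Delta_k+Y/\ell.$$
No other update changes $\Delta$. Summing over the completed batches of $\sigma$,
$$\ell(\lambda H-B)\le\ell\Delta_t\le\sum\max\{Y,0\}.\tag{8}$$

Let $L_k$ be the product of $(1+e^Y)/2$ over all batches of $\sigma$ started before time $k$, stopped at $\tau$. A new batch starts with the factor one. At most one factor changes per step, and by (1) its conditional expectation does not increase. Hence $L_k$ is a non-negative supermartingale with $L_0=1$.

At most $n+t/\ell$ batches of $\sigma$ have started by time $t$. On $\tau>t$, inequality (8) gives
$$L_t\ge2^{-n-t/\ell}e^{\ell(\lambda H-B)}.$$
Inserting (7) and applying Markov's inequality proves the first claim.

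For the second claim, let $0<\lambda<\Lambda^*(p)$ and take a critic from Lemma 2. Epoch $j$ fails to reach the goal with probability at most $\exp(-\lambda j/(nm)+O(\sqrt j))$. Multiply these bounds as in the proof of sufficiency in Theorem 3. ∎

## C Environments for the lower bounds

Place the states $1,\dots,n$ on a cycle and fix $\kappa\in(0,1/n)$. Define a transition law $q$ that never reaches the goal. From the pair $(s,a)$, it advances to the next state of the cycle with the following probability, and otherwise stays.

| Pair $(s,a)$ | Probability of advancing |
|---|---|
| $s=1$, any $a$ | $\kappa$ |
| $s\ge2$, $a\ge2$ | $\kappa^2$ |
| $s\ge2$, $a=1$ | $1$ |

Call the pairs in the first two rows *slow*. There are $m+(n-1)(m-1)=R$ of them.

For each slow pair $j$ and for $\theta>0$, define the MDP $p_j$ as follows. Playing $j$ leads to the goal with probability $1-e^{-\theta}$, and otherwise follows $q$. All other pairs follow $q$.

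**Rates of stationary policies.** Under any stationary policy $\sigma$, the chain given by $q$ is irreducible. Let $\mu_\sigma(j)$ be its long-run frequency of the pair $j$. A lap of the cycle contains at most $n-1$ steps that are not slow, and on average $1/\kappa$ steps at state 1. Hence
$$\sum_{j\text{ slow}}\mu_\sigma(j)\ge1-n\kappa.\tag{9}$$

Let $\sigma_j$ play the pair $j$ at its state and action 1 elsewhere. If $j$ is at state 1, a lap has on average $1/\kappa$ steps at $j$ and $n-1$ others. Otherwise it has $\kappa^{-2}$ steps at $j$ and $\kappa^{-1}+n-2$ others. In both cases,
$$\mu_{\sigma_j}(j)\ge1-n\kappa.\tag{10}$$

In the MDP $p_j$, the matrix $P_\sigma$ has the entries
$$\sum_a\sigma(a\mid s)\,q(s'\mid s,a)\,e^{-\theta\mathbb 1\{(s,a)=j\}}.$$
At $\theta=0$, its Perron root is one and is simple. The right eigenvector is $\mathbf 1$ and the left eigenvector is the stationary law. The derivative of the root at $\theta=0$ is therefore $-\mu_\sigma(j)$. For fixed $\kappa$ and $\sigma$, this gives
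$$\Lambda(\sigma,p_j)=\theta\mu_\sigma(j)+o(\theta),\qquad\theta\to0.\tag{11}$$

**A bound for arbitrary agents.** Fix an agent $\pi$ and an initial state. Let $N_j(t)$ count its plays of $j$ in the first $t$ steps. A history of length $t$ that avoids the goal has, under $p_j$, its probability under $q$ multiplied by $e^{-\theta N_j(t)}$. By Jensen's inequality and $\sum_jN_j(t)\le t$,
$$\prod_{j\text{ slow}}\mathbb P_{p_j}[\tau>t]=\prod_{j\text{ slow}}\mathbb E_q\big[e^{-\theta N_j(t)}\big]\ge e^{-\theta t}.\tag{12}$$

**Proof of Theorem 2(b).** Take $\kappa=\varepsilon/(2n)$ and $\theta=\lambda/(1-\varepsilon)$. By (10) and (11), for all sufficiently small $\lambda$ and every slow $j$,
$$\Lambda^*(p_j)\ge(1-\varepsilon/2)\theta-o(\theta)\ge\lambda.$$
If every factor on the left of (12) is at most $\eta$, then $\eta^R\ge e^{-\theta t}$. This is the claimed bound on $t$. ∎

**Proof of Theorem 3, necessity.** Taking logarithms in (12), and using superadditivity of the lower limit, gives $\sum_j\Lambda(\pi,p_j)\le\theta$. If $\pi$ has the stated guarantee, then (9), (10) and (11) imply
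$$\theta\ge\sum_{j\text{ slow}}\big(c_0\Lambda(\pi_0,p_j)+c_*\Lambda(\sigma_j,p_j)\big)\ge(c_0+Rc_*)(1-n\kappa)\theta-o(\theta).$$
Divide by $\theta$, let $\theta\to0$, and then let $\kappa\to0$. This yields $c_0+Rc_*\le1$. ∎
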